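# From Shared Existential Variables To A Square-Root Law For Convex Proofs Of Parallel Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel rule of matching logic for the language PIMP conjoins the constraints of its processes under one existential binder. We ask how many bound variables the processes must share. The rule is unsound unless the processes agree on the values of these variables. Once they do, the variables, which we call witnesses, behave as Owicki–Gries auxiliary variables with unrestricted updates. We study partial correctness of $n$ parallel sequential processes, with assertions of unrestricted size that are convex in the witnesses for each program state. We prove that $\lceil 2\sqrt{n-1}\,\rceil$ integer witnesses suffice for every valid specification, and that some specifications need at least $\sqrt n-1$. For $n$ parallel copies of $x:=x+1$, with assertions that are finite conjunctions of linear inequalities, the optimal number of witnesses is $\Theta(\sqrt n)$ over the integers and exactly $n-1$ over the rationals.

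## 1 Introduction

A proof of a parallel program in the style of Owicki and Gries [15] attaches an assertion to each control location of each process, and checks that no process falsifies the assertions of another. Assertions about program variables alone are too weak even for $x:=x+1\parallel x:=x+1$. Completeness is regained by adding auxiliary variables or by exposing the control locations [10].

Matching logic [16] describes configurations by patterns $\exists X(o=c\wedge\varphi)$. Wang [19] gave a matching logic for the parallel imperative language PIMP. It has no rule for auxiliary variables. However, its parallel rule M-PAR conjoins two constraints under a common binder $\exists X$, and a bound variable that does not occur in the configuration can then relate the processes to one another. We call such a variable a *witness*, and ask how many witnesses $n$ processes need.

With arbitrary constraints one integer is enough, since it can encode all the control locations and a disjunction can decode them. The question has content for conjunctive constraints. These are natural here: the verifier of [19] builds its constraints by adding conjuncts, and conjunctions of linear inequalities are a standard domain of static analysis [5]. We therefore study *convex* assertions.

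Thread-modular numerical analyses use an auxiliary control variable for each thread [14]. Recent work extracts smaller ghost state from interleaving proofs [17] and uses ghosts to guide validation [18], in both cases with case distinctions in the assertions. Hoenicke, Majumdar and Podelski [9] avoid auxiliary variables by letting an assertion speak about several threads. To our knowledge, no sublinear number of variables was known to suffice for convex assertions, and no lower bound had been stated. A direct application of Doignon's integer Helly theorem [7] gives only $\log_2 n$.

The closest geometric results count integer variables in mixed-integer formulations. The bounds in [3, 8] assume a limit on the number of inequalities, and those in [12] concern the projection of a single convex set. Here the number of inequalities is unlimited, and every process contributes its own convex set knowing only its own location.

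Our results concern partial correctness without nested parallelism, and allow arbitrary updates of the witnesses.

- Let $\nu(d)$ be the largest $n$ such that every valid specification of $n$ processes has a proof with $d$ integer witnesses whose assertions are convex in the witnesses. Then
$$\lfloor d^2/4\rfloor+1\ \le\ \nu(d)\ \le\ d^2+d+1$$
(Theorems 9 and 13). For Boolean programs the same bounds hold with finite conjunctions of linear inequalities.
- For $n$ parallel increments and finite conjunctions of linear inequalities, the least number of integer witnesses lies between $(1/\sqrt2-o(1))\sqrt n$ and $4\sqrt n+2$ (Theorem 16). The least number of rational witnesses is $n-1$ (Proposition 14).

The main construction records the locations of $\lfloor d/2\rfloor$ processes in $d$ integers while using up only one degree of freedom, so it can be repeated in dimension $d-1$. The lower bound follows the recursion of Lenstra's algorithm [11]; recursive slicing along flat directions is also used in [3]. We combine it with a Helly argument for ellipsoids as in [6] and with the sampling method of Clarkson and Shor [4].

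Section 2 recalls the semantics of PIMP, and Section 3 makes the sharing of witnesses sound. Section 4 constructs convex proofs, and Section 5 proves the lower bound. Section 6 treats parallel increments.

## 2 Operational semantics of PIMP

A *state* $s$ consists of an environment and a memory, and $\mathcal S$ is the set of states. We write $(l,s)\to(l',s')$ for a program step of [19] from computation $l$ to computation $l'$. The empty computation is $\cdot$, and $\cdot\,;c=c$.

A `skip`, an assignment (including the array operations) or an enabled `await` becomes $\cdot$ in one step. We call these computations *atomic*. A conditional steps to one of its branches, a loop $c=\mathtt{while}\ b\ \mathtt{do}\ c_1$ steps to $c_1;c$ or to $\cdot$, and a sequence steps in its first component.

A *process* is a computation without $\parallel$. Its finite set of *locations* is defined by induction:

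- $\mathrm{Loc}(c)=\{c,\cdot\}$ if $c$ is atomic;
- $\mathrm{Loc}(c_1;c_2)=\{l;c_2 : l\in\mathrm{Loc}(c_1)\}\cup\mathrm{Loc}(c_2)$;
- $\mathrm{Loc}(c)=\{c\}\cup\mathrm{Loc}(c_1)\cup\mathrm{Loc}(c_2)$ for a conditional with branches $c_1,c_2$;
- $\mathrm{Loc}(c)=\{l;c : l\in\mathrm{Loc}(c_1)\}\cup\{\cdot\}$ for a loop with body $c_1$.

This set contains $c$ and is closed under steps.

A *program* is a composition $c_1\parallel\dots\parallel c_n$ of processes. We write its configurations as $(t,s)$, where $t_i\in\mathrm{Loc}(c_i)$. A step of the program is a step of one process. Programs are closed, so there are no further environment steps. The values of free logical variables are fixed throughout.

**Definition 1.** A *specification* is a program together with sets $\mathrm{Pre},\mathrm{Post}\subseteq\mathcal S$. A configuration is *reachable* if it can be reached from some $((c_1,\dots,c_n),s)$ with $s\in\mathrm{Pre}$. The specification is *valid* if $s\in\mathrm{Post}$ whenever $((\cdot,\dots,\cdot),s)$ is reachable.

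## 3 Matching logic for PIMP with shared witnesses

Suppose that two interference-free processes have postconditions $\exists X(o=c\wedge\varphi_1')$ and $\exists X(o=c\wedge\varphi_2')$. Rule M-PAR concludes $\exists X(o=c\wedge\varphi_1'\wedge\varphi_2')$. Case 11 of the soundness proof in [19] uses one valuation of $X$ for both premises. This is justified when the configuration determines the values of $X$, but not in general.

**Proposition 2.** *M-PAR, as stated in [19], is unsound when $X$ may contain a variable that does not occur in the configuration.*

*Proof.* Take two copies of `skip`, empty environment and memory, $X=\{z\}$, and initial constraints *true*. By M-SKIP and M-CONS, the first copy has final constraint $z=0$ and the second has final constraint $z=1$. They are interference-free, as neither contains an assignment or an `await`. M-PAR then gives the terminating program $\mathtt{skip}\parallel\mathtt{skip}$ a satisfiable precondition and an unsatisfiable postcondition. ∎

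The repair is to carry the witnesses through the interference test. As is usual for relative completeness, we treat assertions as sets.

**Definition 3.** Let $\mathbb D$ be $\mathbb Z$ or $\mathbb Q$. An *outline with $d$ witnesses over $\mathbb D$* for a specification assigns a set $A_{i,l}\subseteq\mathcal S\times\mathbb D^d$ to each process $i$ and each $l\in\mathrm{Loc}(c_i)$, subject to three conditions.

- **(O1)** For each $s\in\mathrm{Pre}$ there is $w$ with $(s,w)\in A_{i,c_i}$ for all $i$.
- **(O2)** If $(s,w)\in A_{i,l}$ and $(l,s)\to(l',s')$, there is $w'$ such that $(s',w')\in A_{i,l'}$ and, for all $j\ne i$ and all $k\in\mathrm{Loc}(c_j)$,
$$(s,w)\in A_{j,k}\ \Longrightarrow\ (s',w')\in A_{j,k}.$$
- **(O3)** If $(s,w)\in A_{i,\cdot}$ for all $i$, then $s\in\mathrm{Post}$.

For $d=0$, condition (O2) is sequential correctness together with interference freedom. In general, choosing $w'$ as a function of $w$ and the step gives a ghost update. Outlines are thus the Owicki–Gries annotations of [17, Definitions 3.4 and 3.5], with no restriction on how ghosts are initialized and updated.

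**Definition 4.** An outline is *convex* if, for all $i,l,s$, the set $\{w:(s,w)\in A_{i,l}\}$ is the intersection of $\mathbb D^d$ with a convex subset of $\mathbb R^d$.

For a program with finitely many variables and no memory, identify states with integer vectors. An outline is then *linear* if each $A_{i,l}$ is defined by a finite conjunction of linear inequalities in $s$ and $w$ with integer coefficients. Linear outlines are convex.

Given an outline, put
$$K_t(s)=\{w:(s,w)\in A_{i,t_i}\text{ for all }i\}.$$
The statement $K_t(s)\ne\emptyset$ is the conjunction of all the constraints under one binder.

**Proposition 5.** *If $(t,s)$ is reachable, then $K_t(s)\neq\emptyset$. If $K_t(s)\ne\emptyset$, then every terminating execution from $(t,s)$ ends in $\mathrm{Post}$. In particular, a specification that has an outline is valid.*

*Proof.* By (O2), every step preserves the property $K_t(s)\neq\emptyset$. The property holds initially by (O1), and in a final configuration it implies $s\in\mathrm{Post}$ by (O3). ∎

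## 4 Convex proof outlines for PIMP

Fix integers $m\ge1$, $d\ge2m$ and $R\ge1$, and put $q=14mR$. Write points of $\mathbb R^d$ as $(u_1,v_1,\dots,u_m,v_m,z)$ with $z\in\mathbb R^{d-2m}$. Define
$$H=\Big\{\sum_i u_i=0\Big\},\qquad B=\{y\in H:\|y\|_\infty\le R\},\qquad \Lambda=\Big\{w\in\mathbb Z^d: q\text{ divides }\sum_i u_i\Big\}.$$
The lattices $\Lambda$ and $H\cap\mathbb Z^d$ have ranks $d$ and $d-1$. After a choice of bases, they may stand for $\mathbb Z^d$ and $\mathbb Z^{d-1}$.

For $l\in\mathbb Z$ and $t\in\mathbb Z^m$, define
$$f_{i,l}=u_i-2qlv_i+q^2l^2,\qquad \phi_t=\sum_{i=1}^m f_{i,t_i},\qquad D_{i,l}=\{|v_i-ql|\le R,\ |f_{i,l}|\le R\}.$$
Let $e_t$ be the affine bijection of $\mathbb R^d$ that fixes $z$ and maps
$$(u_i,v_i)\longmapsto(u_i+2qt_iv_i+q^2t_i^2,\ v_i+qt_i).$$

The function $f_{i,l}$ is the height above a tangent of the parabola $u_i=v_i^2$. Process $i$ at location $l$ will assert $D_{i,l}$, which only bounds this height. The lattice then forces the sum of the heights to vanish. This single equation is the only degree of freedom that the $m$ processes consume.

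**Lemma 6.** *Let $y\in B$ and $t,\tau\in\mathbb Z^m$, and let $\|\cdot\|$ be the Euclidean norm.*

*(a) $D_{i,l}\cap D_{i,k}=\emptyset$ for $l\ne k$.*

*(b) $e_\tau(y)\in D_{i,\tau_i}$, and $f_{i,l}(e_\tau(y))\ge q^2/2$ for $l\neq\tau_i$.*

*(c) $\frac12q^2\|\tau-t\|^2\le\phi_t(e_\tau(y))\le\frac32q^2\|\tau-t\|^2$.*

*(d) $\Lambda\cap\{|\phi_t|<q\}=\Lambda\cap\{\phi_t=0\}=e_t(H\cap\mathbb Z^d)$, and this set contains $\Lambda\cap\bigcap_iD_{i,t_i}$.*

*Proof.* Part (a) holds because $q>2R$. For any point $y$, with coordinates $u_i,v_i$, expansion gives
$$f_{i,l}(e_\tau(y))=u_i+2q\delta v_i+q^2\delta^2,\qquad\delta=\tau_i-l.\tag{1}$$
For $y\in B$ we have $|2q\delta v_i|\le q^2\delta^2/7$ and $|u_i|\le R\le q^2/196$. This gives (b). Summing (1) over $i$, with $l=t_i$ and $\sum u_i=0$, gives (c).

The map $e_t$ permutes $\mathbb Z^d$ and preserves $\sum u_i$ modulo $q$, so it permutes $\Lambda$. By (1), $\phi_t\circ e_t=\sum u_i$, which takes values in $q\mathbb Z$ on $\Lambda$. This gives the equalities in (d). Finally, $|\phi_t|\le mR<q$ on $\bigcap_iD_{i,t_i}$. ∎

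We also use an elementary fact. If an affine function $\phi$ is nonnegative on a set $U$, then
$$\operatorname{conv}U\cap\{\phi=0\}=\operatorname{conv}(U\cap\{\phi=0\}).\tag{2}$$

Condition (O2) also applies to witnesses that satisfy the assertions of only some processes. The second condition of the next definition takes care of these.

**Definition 7.** Let $\Sigma=\{0,\dots,L-1\}$. An *$(n,d)$-code over $\Sigma$* consists of a polytope $P\subseteq\mathbb R^d$, polytopes $C_{i,l}\subseteq P$ for $1\le i\le n$ and $l\in\Sigma$, and distinct integer vertices $w_t$ of $P$ for $t\in\Sigma^n$. The $w_t$ are *codewords*, and the other integer points of $P$ are *spare*. We require:

- **(C1)** $P\cap\bigcap_iC_{i,t_i}\cap\mathbb Z^d=\{w_t\}$.
- **(C2)** For every spare $w\in C_{i,l}$ and every $l'\in\Sigma$, there is a spare $w'\in C_{i,l'}$ that lies in every $C_{j,k}$ with $j\ne i$ that contains $w$.

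Since the codewords are distinct, (C1) implies that $w_t\in C_{i,l}$ exactly when $t_i=l$.

**Proposition 8.** *For every $L\geq 1$ and every $n\le\lfloor d^2/4\rfloor$, there is an $(n,d)$-code over $\Sigma$.*

*Proof.* We use induction on $n$. For $n=0$, take $P=\{0\}$.

Let $n\ge1$ and $m=\min(n,\lfloor d/2\rfloor)$, so that $m\geq1$. Since
$$\lfloor d^2/4\rfloor-\lfloor(d-1)^2/4\rfloor=\lfloor d/2\rfloor,$$
there is an $(n-m,d-1)$-code $(P',C'_{j,k},w'_r)$. Index its processes by $j=m+1,\dots,n$ and place it in $H$, with lattice $H\cap\mathbb Z^d$. Choose $R$ so that $P'\subseteq B$. We construct a code with respect to $\Lambda$.

For $\tau\in\Sigma^m$ and $h\le m$, let $b_{\tau,h}\in\Lambda$ be obtained from $e_\tau(0)$ by adding $q$ to the coordinate $u_h$. Let $Y$ be the set of these points. Define
$$P=\operatorname{conv}\Big(Y\cup\bigcup_{\tau}e_\tau(P')\Big),\qquad w_{(t,r)}=e_t(w'_r),$$
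$$C_{i,l}=P\cap D_{i,l}\quad(i\le m),\qquad C_{j,k}=\operatorname{conv}\Big(Y\cup\bigcup_\tau e_\tau(C'_{j,k})\Big)\quad(j>m).$$

We have $\phi_t(b_{\tau,h})=q^2\|\tau-t\|^2+q>0$. By Lemma 6(c), $\phi_t$ vanishes on $e_t(P')$ and is positive on $e_\tau(P')$ for $\tau\ne t$. So (2) gives
$$P\cap\{\phi_t=0\}=e_t(P'),\qquad C_{j,k}\cap\{\phi_t=0\}=e_t(C'_{j,k})\quad(j>m).$$
The sets $e_t(P')$ are therefore pairwise disjoint faces of $P$ that miss $Y$. Hence the codewords are distinct vertices of $P$ in $\Lambda$, and the points of $Y$ are spare.

Together with Lemma 6(a), (b) and (d), this yields two facts.

(i) The points of $\Lambda\cap\bigcap_{i\le m}C_{i,t_i}$ are exactly the points $e_t(y)$ with $y\in P'\cap\mathbb Z^d$. Such a point is spare if and only if $y$ is spare.

(ii) For $y\in P'$ and $j\le m$, we have $e_t(y)\in C_{j,k}$ if and only if $k=t_j$. For $j>m$, we have $e_t(y)\in C_{j,k}$ if and only if $y\in C'_{j,k}$.

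These facts and (C1) for the smaller code give (C1). For (C2), let $w\in C_{i,l}$ be spare and let $l'\in\Sigma$.

**Case 1:** $w\in\bigcap_{h\le m}C_{h,t_h}$ for some $t\in\Sigma^m$. By (i), $w=e_t(y)$ with $y$ spare. If $i\le m$, take $w'=e_{t'}(y)$, where $t'$ is $t$ with entry $i$ replaced by $l'$. If $i>m$, take $w'=e_t(y')$, where $y'$ is given by (C2) for the smaller code. In both situations (i) and (ii) show that $w'$ is as required.

**Case 2:** for some $h\le m$, the point $w$ lies in no $C_{h,k}$. Then $h\ne i$. By Lemma 6(a), we can choose $t\in\Sigma^m$ so that $t_j=k$ whenever $j\le m$, $j\neq i$ and $w\in C_{j,k}$. If $i\le m$, we also set $t_i=l'$. The spare point $w'=b_{t,h}$ lies in $C_{j,t_j}$ for every $j\le m$ other than $h$, and in every $C_{j,k}$ with $j>m$. So it is as required. ∎

**Theorem 9.** *If $n\le\lfloor d^2/4\rfloor+1$, then every valid specification of $n$ processes has a convex outline with $d$ integer witnesses. In particular, $d=\lceil2\sqrt{n-1}\,\rceil$ suffices.*

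*Proof.* Identify each $\mathrm{Loc}(c_i)$ with a subset of a large enough $\Sigma$, and take an $(n-1,d)$-code. For $t\in\Sigma^{n-1}$, let $I_{t,l}$ be the set of states $s$ such that $((t,l),s)$ is a reachable configuration. For integer $w$, define
$$(s,w)\in A_{i,l}\iff w\in C_{i,l}\qquad(i<n),$$
$$(s,w)\in A_{n,l}\iff w\in P\ \wedge\ \bigwedge_t\,(w=w_t\Rightarrow s\in I_{t,l}).$$
For fixed $s$, the last condition describes $P$ with some vertices removed, which is a convex set. So the outline is convex.

The codeword of the initial locations gives (O1). Condition (O3) follows from (C1) and validity. For (O2), let $(s,w)\in A_{i,l}$ and $(l,s)\to(l',s')$.

**Case 1:** $i=n$. Take $w'=w$. If $w=w_t$, then $s\in I_{t,l}$, and so $s'\in I_{t,l'}$. The assertions of the other processes do not depend on the state.

**Case 2:** $i<n$ and $w=w_t$. Then $t_i=l$. Take $w'=w_{t'}$, where $t'$ is $t$ with entry $i$ replaced by $l'$. This point lies in $C_{i,l'}$, and for $j\neq i$ it lies in the same sets $C_{j,k}$ as $w$. If $(s,w)\in A_{n,k}$, then $s\in I_{t,k}$. Hence $s'\in I_{t',k}$ and $(s',w')\in A_{n,k}$.

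**Case 3:** $i<n$ and $w$ is spare. Take $w'$ from (C2). Since $w'$ is spare, $(s',w')$ also lies in every $A_{n,k}$. ∎

Call a specification *Boolean* if the program has $k$ variables and no memory, $\mathrm{Pre}\subseteq\{0,1\}^k$, and every step from a state in $\{0,1\}^k$ leads to such a state.

**Corollary 10.** *For Boolean specifications, the outline in Theorem 9 can be taken to be linear.*

*Proof.* Restrict every assertion to $s\in\{0,1\}^k$. This preserves (O1)–(O3). Each assertion is now the set of integer points of $[0,1]^k\times C_{i,l}$, or of $[0,1]^k\times P$ with some vertices removed. These sets are bounded and convex. The integer points of a bounded convex set are exactly the integer points of their own convex hull, which is a rational polytope. ∎

## 5 Lower bound for convex proof outlines

We use three classical results. Let $\mathbb B$ be the closed Euclidean unit ball. Every ellipsoid can be written $c+M\mathbb B$ with $M$ symmetric and positive definite.

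- **Helly's theorem** [2, Chapter I], in the following form. Suppose that finitely many convex sets in $\mathbb R^e$ have a nonempty intersection that misses a convex set $G$. Then at most $e$ of them already have an intersection that misses $G$.
- **John's theorem** [2, Chapter V]. A convex body $K\subseteq\mathbb R^d$ contains a unique ellipsoid $c+M\mathbb B$ of largest volume, and $K\subseteq c+dM\mathbb B$.
- **Banaszczyk's transference theorem** [1, Theorem 2.2]. The covering radius of a full-rank lattice in $\mathbb R^d$, multiplied by the length of a shortest nonzero dual vector, is at most $d/2$.

Applied to the lattice $M^{-1}\mathbb Z^d$, the last result shows that if $c+M\mathbb B$ has no integer point, then $\|M\alpha\|<d/2$ for some primitive $\alpha\in\mathbb Z^d$.

**Lemma 11.** *Let $(C_a)_{a\in X}$ be a finite family of convex sets in $\mathbb R^d$. Call $F\subseteq X$ feasible if $\bigcap_{a\in F}C_a$ contains an integer point. One can assign to each feasible $F$*

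- *an integer point $\pi(F)\in\bigcap_{a\in F}C_a$,*
- *a subset $J(F)\subseteq F$ of size at most $d(d+1)$, and*
- *one of $(d!)^2$ colours,*

*so that $\pi(F)=\pi(F')$ whenever $F$ and $F'$ have the same colour, $J(F)\subseteq F'$ and $J(F')\subseteq F$.*

*Proof.* We use induction on $d$. The case $d=0$ is trivial.

Choose a common integer point for each feasible $F$, and let $W$ be the finite set of chosen points. Replace each $C_a$ by $\operatorname{conv}(C_a\cap W)$. This shrinks the sets and does not change feasibility. Put
$$Q_F=\operatorname{conv}W\cap\bigcap_{a\in F}C_a,$$
which is a rational polytope.

A *slab* is a set $\{\beta<\alpha\cdot w<\beta+d^2+1\}$, given by a primitive $\alpha\in\mathbb Z^d$ and an integer $\beta$. Fix an enumeration of the pairs $(\alpha,\beta)$. The integer points of each hyperplane $\{\alpha\cdot w=\beta\}$ form an affine copy of $\mathbb Z^{d-1}$. For each such hyperplane, fix by induction an assignment for the traces of the $C_a$ on it.

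Our colours are pairs consisting of a number in $\{1,\dots,d^2\}$ and a colour for dimension $d-1$. Let $F$ be feasible.

**Case 1:** $Q_F$ lies in a slab. Let $S_F$, given by $(\alpha,\beta)$, be the first such slab. Apply Helly's theorem twice, taking for $G$ the intersection of $\operatorname{conv}W$ with each halfspace outside $S_F$. This gives $J_0\subseteq F$ with $|J_0|\le2d$ and $Q_{J_0}\subseteq S_F$.

Choose $h\in\{1,\dots,d^2\}$ so that $Q_F$ has an integer point on $\{\alpha\cdot w=\beta+h\}$. The assignment of that hyperplane gives $F$ a point, a set $J_1$ and a colour $\chi$. Take that point as $\pi(F)$, put $J(F)=J_0\cup J_1$, and use the colour $(h,\chi)$. Then $|J(F)|\le2d+(d-1)d=d(d+1)$.

**Case 2:** $Q_F$ lies in no slab. Every rational hyperplane lies in a slab, so $Q_F$ is full-dimensional. Let $E_F=c_F+M_F\mathbb B$ be its largest ellipsoid.

Suppose $E_F$ had no integer point. By the theorems of John and Banaszczyk, some primitive $\alpha$ would map $Q_F$ onto an interval of length at most $2d\|M_F\alpha\|<d^2$. If $\lambda$ is its left end, the slab with $\beta=\lceil\lambda\rceil-1$ would contain $Q_F$. So $E_F$ has an integer point, and we let $\pi(F)$ be the lexicographically least one.

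The pairs $(c,M)$ with $M$ symmetric form a space of dimension $d(d+3)/2\le d(d+1)$. In this space the sets
$$G_a=\{M\succ0,\ c+M\mathbb B\subseteq C_a\},\qquad G=\{M\succ0,\ c+M\mathbb B\subseteq\operatorname{conv}W,\ \det M>\det M_F\}$$
are convex; for $G$ we use that $\log\det$ is concave. The intersection of the $G_a$ over $a\in F$ is nonempty and misses $G$. Helly's theorem gives $J(F)\subseteq F$ of size at most $d(d+1)$ such that $E_F$ is also the largest ellipsoid in $Q_{J(F)}$. Give $F$ any colour.

It remains to check the assignment. Let $F$ and $F'$ have the same colour, with $J(F)\subseteq F'$ and $J(F')\subseteq F$.

Suppose one of them, say $F$, falls under Case 1. Then $Q_{F'}\subseteq Q_{J(F)}\subseteq S_F$. So $F'$ also falls under Case 1, and $S_{F'}$ comes no later than $S_F$. By symmetry the two slabs are given by the same pair. The common colour selects the same hyperplane, and the induction hypothesis gives $\pi(F)=\pi(F')$.

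Otherwise both fall under Case 2. Then $E_{F'}\subseteq Q_{J(F)}$, so $\operatorname{vol}E_{F'}\le\operatorname{vol}E_F$, and by symmetry the volumes are equal. The largest ellipsoid in $Q_{J(F)}$ is unique, so $E_F=E_{F'}$ and $\pi(F)=\pi(F')$. ∎

For $L\ge2$, let $\mathrm{INC}_{n,L}$ be the following valid specification. There is one variable $x$ and no memory, and each of $n$ processes is a sequence of $L-1$ assignments $x:=x+1$. The precondition is $x=0$ and the postcondition is $x=n(L-1)$. We name a location by the number of assignments already executed, and write $|t|=\sum_it_i$.

**Lemma 12.** *In any outline for $\mathrm{INC}_{n,L}$, we have $K_t(x)\ne\emptyset$ if and only if $|t|=x$. For fixed $x$, the sets $K_t(x)$ are pairwise disjoint.*

*Proof.* If $|t|=x$, then $(t,x)$ is reachable. From any $(t,x)$ the program terminates with the value $x+n(L-1)-|t|$. Proposition 5 now gives the first claim.

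Suppose $w\in K_t(x)\cap K_{t'}(x)$ with $t_i\neq t'_i$. Let $t''$ be $t$ with entry $i$ replaced by $t'_i$. Then $w\in K_{t''}(x)$ although $|t''|\ne x$, a contradiction. ∎

**Theorem 13.** *If $\mathrm{INC}_{n,L}$ has a convex outline with $d$ integer witnesses, then for all $0<p<1$,*
$$\frac{L^{n-1}}{n}\;p^{\,d(d+1)}\ \le\ (d!)^2\,(1-p+pL)^n.\tag{3}$$
*In particular, there is no such outline if $n\ge d^2+d+2$ and $L>n\,2^n(d!)^2$.*

*Proof.* The sum $|t|$ takes at most $nL$ values. Fix $x$ such that $T=\{t:|t|=x\}$ has at least $L^{n-1}/n$ elements. Choose convex sets $C_{i,l}$ whose integer points are $\{w:(x,w)\in A_{i,l}\}$, and apply Lemma 11 to them. By Lemma 12, the sets $F_t=\{(i,t_i):1\le i\le n\}$ for $t\in T$ are feasible, and their points $\pi(F_t)$ are distinct.

Choose $V\subseteq\{1,\dots,n\}$ at random, including each index independently with probability $p$. Say that $t\in T$ *survives* if every process index occurring in $J(F_t)$ lies in $V$. This happens with probability at least $p^{d(d+1)}$.

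If two survivors $t,t'$ agree on $V$, then $J(F_t)\subseteq F_{t'}$ and $J(F_{t'})\subseteq F_t$. If they also have the same colour, then $\pi(F_t)=\pi(F_{t'})$, and so $t=t'$. Hence there are at most $(d!)^2L^{|V|}$ survivors. Taking expectations gives (3).

For $p=1/L$, inequality (3) implies $L^{n-1-d(d+1)}\le n\,2^n(d!)^2$. This gives the last statement. ∎

Thus $\nu(d)\le d^2+d+1\le(d+1)^2$, and some valid specification of $n$ processes needs at least $\sqrt n-1$ witnesses.

The same bound holds for Boolean specifications. Store $x$ in $k$ bits with $2^k>n(L-1)$, and perform each increment modulo $2^k$ inside an `await true` block. Lemma 12 then holds for $0\le x<2^k$, and the proof of Theorem 13 is unchanged.

## 6 Application Example

Let $\mathrm{INC}_n=\mathrm{INC}_{n,2}$. This is the $n$-process form of the standard example for auxiliary variables:
$$\{x=0\}\quad x:=x+1\parallel\dots\parallel x:=x+1\quad\{x=n\}.$$
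Over the rationals, the usual proof with one flag per process can be improved by only one variable.

**Proposition 14.** *$\mathrm{INC}_n$ has a linear outline with $n-1$ rational witnesses, and no convex outline with fewer rational witnesses.*

*Proof.* Let $A_{i,l}$ be $w_i=l$ for $i<n$, and let $A_{n,l}$ be $x=w_1+\dots+w_{n-1}+l$. Start with $w=0$, and let each process $i<n$ increment $w_i$. This is a linear outline.

Conversely, take a convex outline with $d\le n-2$ rational witnesses. Let $C_i$ be a convex set whose rational points are $\{w:(1,w)\in A_{i,0}\}$. By Lemma 12, for each $j$ there is a rational point $p_j\in\bigcap_{i\ne j}C_i$.

Since $n\ge d+2$, these points have a rational affine dependence. As in Radon's theorem, it gives two disjoint sets of indices whose points have convex hulls sharing a rational point. Every $i$ is missing from one of the two sets, so this point lies in every $C_i$. Thus $K_{(0,\dots,0)}(1)\ne\emptyset$, contrary to Lemma 12. ∎

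Over the integers, Theorem 9 already gives a convex outline for $\mathrm{INC}_7$ with five witnesses. That construction leaves $x$ unconstrained at spare points, so it does not directly give linear assertions. To obtain a linear outline, we add witnesses that bound $x$.

**Lemma 15.** *Let $n\le\lfloor d^2/4\rfloor$. There are points $y_t\in\mathbb Z^d$ and positive integers $g_t$, for $t\in\{0,1\}^n$, with the following properties. Put*
$$N_t=\{y_t\}\times(-\infty,g_t],\qquad G=\operatorname{conv}\bigcup_tN_t,\qquad G_i=\operatorname{conv}\bigcup_{t:\,t_i=0}N_t.$$

*(a) $g_t$ is strictly increasing in each entry of $t$.*

*(b) If $y\in\mathbb Z^d$ and $(y,\gamma)\in G\cap\bigcap_{i:\,t_i=0}G_i$, then $\gamma\le g_t$.*

*Proof.* We use induction on $n$. For $n=0$, take $y=0$ and $g=1$.

For $n\ge1$, choose $m$ as in Proposition 8. Take a system $y'_r,g'_r,G',G'_j$ for the indices $j>m$, placed in $H$, and choose $R$ so that every $y'_r$ lies in $B$. Put $\bar g=\max_rg'_r$ and $\kappa=q^2\bar g$. With respect to the lattice $\Lambda$, define
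$$y_{(t,r)}=e_t(y'_r),\qquad g_{(t,r)}=\kappa|t|+g'_r\qquad(t\in\{0,1\}^m).$$
Part (a) is clear.

Suppose that $(y,\gamma)$, with $y\in\Lambda$, violates (b) at $(t,r)$. Write it as a convex combination of points of the rays $N_{(\tau,\rho)}$, and regard the weights as a probability distribution on $(\tau,\rho)$. From $\kappa|t|<\gamma\le\kappa\,\mathbb E|\tau|+\bar g$ we get
$$|t|-\mathbb E|\tau|<q^{-2}.$$

Let $i\le m$ with $t_i=0$. Since $(y,\gamma)\in G_i$, Lemma 6(b) gives $f_{i,0}(y)\le R$. Applied to the chosen combination, it also gives
$$f_{i,0}(y)\ge-R+\tfrac12q^2\Pr[\tau_i=1].$$
Hence $\Pr[\tau_i=1]\le4R/q^2$.

For 0–1 vectors,
$$\|\tau-t\|^2=2\,\#\{i:t_i=0,\ \tau_i=1\}+|t|-|\tau|.$$
So $\mathbb E\|\tau-t\|^2\le(8mR+1)/q^2$, and Lemma 6(c) gives
$$0\le\phi_t(y)\le\tfrac32(8mR+1)<q.$$
By Lemma 6(d), $\phi_t(y)=0$ and $y=e_t(y')$ for some $y'\in H\cap\mathbb Z^d$.

Now apply (2) with $\phi_t$. It shows that $(y',\gamma-\kappa|t|)$ lies in $G'$ and in every $G'_j$ with $r_j=0$. The induction hypothesis gives $\gamma-\kappa|t|\le g'_r$, a contradiction. ∎

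**Theorem 16.** *$\mathrm{INC}_n$ has a linear outline with at most $4\sqrt n+2$ integer witnesses. Every convex outline for $\mathrm{INC}_n$ over the integers has at least $(1/\sqrt2-o(1))\sqrt n$ witnesses.*

*Proof.* Apply Lemma 15 in dimension $\lceil2\sqrt n\,\rceil$. For integer $x$ and $y$, define
$$A'_{i,0}=\{(x,y):x\ge0,\ (y,x)\in G_i\},\qquad A'_{i,1}=\{(x,y):x\ge0,\ (y,x)\in G\}.$$
These assertions satisfy (O1) with $y=y_{(0,\dots,0)}$.

For (O2), let $(x,y)\in A'_{i,0}$. Define $t$ by setting $t_j=0$ exactly when $(y,x)\in G_j$, and let $t'$ be $t$ with entry $i$ changed to $1$. By Lemma 15, $x+1\le g_t+1\le g_{t'}$. So $(x+1,y_{t'})$ lies in every $A'_{j,1}$, and in every $A'_{j,0}$ with $j\ne i$ and $t_j=0$. This is (O2).

Let $A_{i,l}$ be the outline of Theorem 9 with $\lceil2\sqrt{n-1}\,\rceil$ witnesses $w$. Each $A_{i,l}$ is the set of integer points of a convex subset of $\mathbb R\times P$. This is clear for $i<n$. For $i=n$, use
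$$\{(x,w)\in\mathbb R\times P:\ w=w_t\Rightarrow x=|t|+l\ \text{ for all }t\}.$$
This set is convex, because a proper convex combination of two points of $P$ equals the vertex $w_t$ only if both points do.

Now take the conjunctions $A_{i,l}(x,w)\wedge A'_{i,l}(x,y)$. They satisfy (O1) and (O2) when $w$ and $y$ are chosen separately, and they inherit (O3) from $A$. Each is the set of integer points of a bounded convex set, and hence of a rational polytope. This gives a linear outline with at most $4\sqrt n+2$ witnesses.

For the lower bound we may assume $d\le\sqrt n$. Use (3) with $L=2$ and $p=1-\delta$, where $\delta=n^{-1/4}$. Taking logarithms gives
$$d(d+1)\ln\frac1{1-\delta}\ \ge\ \frac{\delta n}{2}-\ln(2n)-2\ln d!\ =\ \Big(\frac12-o(1)\Big)\delta n.$$
Since $\ln\frac1{1-\delta}=(1+o(1))\delta$, we obtain $d(d+1)\ge(\frac12-o(1))n$. ∎

Every assertion of this linear outline is a finite set. Its updates are therefore finite tables, which can be written as conditionals inside `await true` blocks. So Theorem 16 also gives an ordinary Owicki–Gries proof with $O(\sqrt n)$ auxiliary program variables.

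## 7 Conclusion and Future Work

Once the processes agree on their witnesses, the common binder of M-PAR supports complete proofs of partial correctness. For $n$ sequential processes and assertions convex in the witnesses, the number of integer witnesses needed in the worst case lies between $\sqrt n-1$ and $2\sqrt n+1$. The saving comes from integrality, since $n$ parallel increments already need $n-1$ rational witnesses.

Three questions remain open.

1. We have not determined the leading constant. Is $\nu(d)=\lfloor d^2/4\rfloor+1$?
2. Our updates are defined by cases. How many witnesses does $\mathrm{INC}_n$ need if the updates must be affine?
3. Few witnesses force large assertions. A linear outline with $N$ inequalities in total has at most $\sum_{j\le d}\binom Nj\le(N+1)^d$ truth patterns for a fixed $x$ [13, Chapter 6]. By Lemma 12, an outline for $\mathrm{INC}_n$ thus satisfies $(N+1)^d\ge\binom n{\lfloor n/2\rfloor}$. What is the exact trade-off between $N$ and $d$?
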